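# Sharp limits on the mean success rate in a competitive population with limited resources

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Binary-Agent-Resource (B-A-R) model, $N$ agents with $s$ random strategies each compete for $L$ places, so the mean success rate $\langle w\rangle$ is at most $L/N$. We study how closely this ceiling can be approached as $N\to\infty$ with $L/N$ fixed between $1/2$ and $1-2^{-s}$. Our bounds hold with probability tending to one, for all initial scores and tie-breaking rules. For unlinked agents with $s=2$ and any fixed memory, $\langle w\rangle<0.6342$. The exact bound is attained to within $10^{-9}$ at memory $15$, with prepared initial scores and $L/N$ just below $3/4$. When $s$ is fixed and agents share strategies over a static network of maximum degree $K\le N$, the least value of $L/N-\langle w\rangle$ over all networks and memories is $(C+o(1))/\ln K$ as $K\to\infty$, with $C$ explicit. Disjoint stars, wired according to the agents' strategies, attain it from zero initial scores. For unlinked agents with fixed memory and large $s$, the gap is at least an explicit constant over $\ln s$. That constant is sharp along a sequence of values of $s$, with prepared initial scores.

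## I. Introduction

Models of competing populations ask how well adaptive agents can use a resource without coordinating. Arthur's bar-attendance problem [1] and the Minority Game [2] are the standard examples. The Binary-Agent-Resource (B-A-R) model [3] has the strategies of the Minority Game but an adjustable resource level $L$. At most $L$ of the $N$ agents win in any turn when $L\ge N/2$, so the mean success rate $\langle w\rangle$ cannot exceed $L/N$.

Chan, Lo, Hui and Johnson [4] found that the success rates rise with $L$ through a sequence of plateaux. Above $L=(1-2^{-s})N$, where $s$ is the number of strategies per agent, the outcome freezes. Just below that level the system follows cycles on which each history has at most one '0', which they called $\zeta_{max}=1$ states. They evaluated $\langle w\rangle$ for memories $m\le3$. For $m=1$ and $s=2$, it jumps from $9/16$ to $3/4$ at the freezing point.

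Later work examined whether links between agents improve these rates [5–7]. A few random links help at high resource levels [5], but were found to lower $\langle w\rangle$ for $m=1$ and $1/2<L/N<3/4$ [7]. Leaders emerge in a related imitation game [8]. Challet, Marsili and Ottino [9] studied a version with linear payoffs and observed that efficient coordination can accompany a concentration on a few histories. These studies treat particular memories or network ensembles. We know of no earlier bound below $L/N$ that covers every memory or every network.

Here we prove such bounds below the freezing point, and give examples that meet them. The obstruction is a conflict between two requirements. Each overuse of the resource wastes a fixed share of it, so overuse must be rare. Rare overuse forces the system through long cycles of distinct histories, and a random strategy is exponentially unlikely to perform well on a long cycle. In each setting we consider, the best compromise is reached on the $\zeta_{max}=1$ paths of Ref. [4].

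The description by paths on the de Bruijn graph comes from Refs. [4,10], and the use of initial scores to control crowding from Ref. [11] and its predecessors. We also use a standard follow-the-leader inequality [12], the method of types and the random-coding idea of rate–distortion theory [13], and the Hoeffding and Efron–Stein inequalities [14].

Section II defines the model and Sec. III states the results. Section IV proves the bound for two strategies, and Sec. V proves the logarithmic bounds. Section VI gives the matching examples. Section VII discusses the scope of the results.

## II. Model

A history $h\in\{0,1\}^m$ lists the last $m$ outcomes. A strategy $a$ assigns to each history the action $+1$ (attend) or $-1$ (abstain). Each agent holds $s\ge2$ strategies, and all $sN$ strategies are independent and uniform. If at most $L$ agents attend, the outcome is '1' and those attending win. Otherwise the outcome is '0' and those abstaining win.

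Let $U_h(t)$ be the number of '1's minus the number of '0's that have followed $h$ before time $t$. The virtual points (VPs) of a strategy equal their initial value plus $a\cdot U(t)$. Each agent uses a strategy with the most VPs in her *pool*. The pool contains her own strategies and, if she has neighbours in a fixed undirected network, the strategies they hold [5,7].

A *run* is specified by an initial history, arbitrary finite initial VPs and a way of breaking ties. Write $*$ for the history $11\dots1$. The *standard start* has history $*$, zero VPs and ties broken uniformly at random.

We take $L=\lfloor \ell N\rfloor$ with $\ell\in(1/2,1)$ fixed, and put $\theta=2\ell-1$. "With high probability" (whp) means with probability tending to one as $N\to\infty$. We define $\langle w\rangle$ as the upper limit of the time-averaged fraction of winners. The guarantees in our examples also hold for the lower limit.

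The *waste* in a turn is $L/N$ minus the fraction of winners. It is nonnegative, and is at least $2L/N-1$ when the outcome is '0'. The long-run waste is
$$\Delta=L/N-\langle w\rangle .$$
We use the quantities
$$I(x)=\tfrac{1+x}{2}\ln(1+x)+\tfrac{1-x}{2}\ln(1-x),\qquad \mu_j=\binom{2j}{j}4^{-j}.$$

## III. Results: limits on the mean success rate

The first result concerns the setting of the simulations in Ref. [4]. Let
$$w^\star=\tfrac12+\tfrac{15}{128}(1+\mu_{15})=0.634116\ldots$$

**Theorem 1.** *Let $s=2$, with no links.*

*(a) Fix $m$, $\ell\in(1/2,3/4)$ and $\varepsilon>0$. Then whp every run has $\langle w\rangle\le w^\star+\varepsilon$.*

*(b) Let $m=15$ and $3/4-2^{-32}<\ell<3/4$. Start from $*$, with each agent's first strategy $31$ VPs ahead of her second. Then whp $\langle w\rangle>w^\star-10^{-9}$.*

The frozen state has $\langle w\rangle=3/4$. Hence no fixed memory reduces the last jump below $0.115$. Links can close this gap, but only logarithmically.

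**Theorem 2.** *Fix $s\ge2$, $\ell\in(1/2,1-2^{-s})$ and $\varepsilon>0$, and put*
$$C=\frac{2\theta\, I(\theta)}{2+\theta}.$$

*(a) There is a constant $K_0$ such that, for any choice of $m=m(N)$, the following holds whp. For all $K_0\le K\le N$, every run on every network of maximum degree at most $K$ has*
$$\Delta\ge \frac{C-\varepsilon}{\ln K}.$$

*(b) Let $K=K(N)\to\infty$ with $K\le N$. There are a memory $m$ of order $\ln K$ and a randomized rule that links the agents, according to their strategies, into disjoint stars of degree at most $K$. From the standard start, whp*
$$\Delta\le \frac{C+\varepsilon}{\ln K}.$$

Part (a) includes networks chosen with full knowledge of the strategies, and memories far outside the efficient phase. Taking $K=K_0$ gives a constant gap, uniform in $m$, for all networks of smaller degree, including the empty one.

Unlinked agents can instead be given more strategies. The rate is then the same, but the constant is larger by a factor $\ell+1/2$.

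**Theorem 3.** *Fix $\ell\in(1/2,1)$ and $\varepsilon>0$, with no links.*

*(a) There is $s_0$ such that, for all fixed $s\ge s_0$ and $m$, whp every run has $\Delta\ge(\theta I(\theta)-\varepsilon)/\ln s$.*

*(b) There are arbitrarily large $s$, each with a memory $m$, for which whp some choice of initial VPs gives $\Delta\le(\theta I(\theta)+\varepsilon)/\ln s$.*

## IV. Agents' decisions and strategy performance

### A. The leading strategy

**Lemma 1.** *Over an interval $[T_1,T_2)$, an agent's wins minus losses are at most the VPs gained over that interval by the strategy she uses at time $T_2$.*

*Proof.* In each turn, the largest VP total in her pool changes by at least her own result, $+1$ or $-1$. At time $T_2$ this maximum belongs to the strategy in question. At time $T_1$ it was at least that strategy's total. ∎

Call a turn a *loop* if its history is $*$ and its outcome is '1'. We need two counting facts about an interval of $T$ turns containing $J$ outcomes '0'.

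* **(F1)** The sum $\sum_hU_h$ increases by $T-2J$.
* **(F2)** Each history $h\ne *$ occurs at most $J+m$ times.

For (F2), fix the position of one '0' in $h$. Different occurrences of $h$ put different outcomes in that position.

For fixed $m$ and $s$, the empirical law of the agents' strategy lists converges in total variation to the uniform law. Fractions of agents can therefore be computed from the uniform law, with an error $o(1)$ that is uniform in $U$. Below, $O(1)$ means bounded in time for the given run.

### B. Proof of Theorem 1(a)

For independent uniform strategies $a,a'$, put $\xi=(a-a')/2$ and
$$\Phi(U)=\mathbb E\max(a\cdot U,a'\cdot U)=\mathbb E\,|\xi\cdot U|.$$
This is a norm, symmetric in the coordinates and nondecreasing in each $|U_h|$. By Lemma 1, it suffices to prove
$$\Phi(U(T))\le\gamma T+O(1),\qquad \gamma=2w^\star-1. \tag{1}$$

*Constraints on the scores.* Suppose $U_h$ is below a suitable negative constant, depending on the initial VPs. An agent can then attend at $h$ in only two ways. Either both her strategies say so, or they disagree and the attending one has scored strictly more on the other histories. Each event has probability at most $1/4$. Since $\ell>1/2$, the outcome is '1'. Thus
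$$U_h(t)\ge-O(1)\quad\text{for all } h,t. \tag{2}$$

If $U_*$ exceeds $\sum_{h\ne*}|U_h|$ by a suitable constant, every agent who holds a strategy with $a(*)=+1$ attends at $*$. These agents form a fraction $3/4+o(1)>\ell$. Hence, whenever a loop is made,
$$U_*\le\sum_{h\ne*}|U_h|+O(1). \tag{3}$$

*Extreme score vectors.* A sum of $j$ entries of $\xi$ has the law of $\mathrm{Bin}(2j,\frac12)-j$, whose mean absolute value is $j\mu_j$. For a set $S$ of $j$ histories other than $*$, this gives
$$\Phi(\mathbf 1_S)=j\mu_j,\qquad \Phi(j\mathbf 1_*+\mathbf 1_S)=\tfrac12 j(1+\mu_j).$$

The recursion $\mu_{j+1}=\mu_j(2j+1)/(2j+2)$ shows that $j\mu_j/(j+1)$ is nonincreasing for $j\ge1$. It also shows that $j(1+\mu_j)/(j+1)$ increases from $j$ to $j+1$ exactly when $(j-1)\mu_j<2$. The sequence $(j-1)\mu_j$ is increasing, and $13\mu_{14}<2<14\mu_{15}$. Since $\gamma>1/4$, we obtain
$$\Phi(\mathbf 1_S)\le\tfrac14(j+1)\le\gamma(j+1),\qquad \Phi(j\mathbf 1_*+\mathbf 1_S)\le\gamma(2j+2). \tag{4}$$
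The last inequality is an equality at $j=15$.

Now suppose that $0\le x_h\le J$ for $h\ne*$, and that $0\le x_*\le\sum_{h\ne*}x_h$. The entries $x_h/J$, $h\neq *$, form a convex combination of indicator vectors. Consequently $x/J$ is a convex combination of the two kinds of vector in (4). It follows that
$$\Phi(x)\le\gamma\Big(\sum_hx_h+2J\Big). \tag{5}$$
If $x_*=0$, only the first kind is needed, and $2J$ can be replaced by $J$.

*Conclusion.* Let $T'$ be the time of the last loop before $T$, or $0$ if there is none. By (2), (3) and (F2), the vector $U(T')$ is within $O(1)$ of one to which (5) applies. With (F1), this gives $\Phi(U(T'))\le\gamma T'+O(1)$.

Let $D$ be the positive part of $U(T)-U(T')$, and let $J'$ count the '0's in $[T',T)$. Then
$$D_*\le1,\qquad D_h\le J'+m,\qquad \sum_hD_h\le T-T'-J'.$$
The version of (5) with $x_*=0$ gives $\Phi(D)\le\gamma(T-T')+O(1)$. Finally, (2) and monotonicity give $\Phi(U(T))\le\Phi(U(T'))+\Phi(D)+O(1)$. This proves (1). ∎

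## V. History space and cycle statistics

### A. Performance of random strategies on cycles

The outcomes trace a path on the de Bruijn graph of histories. The loop at $*$ is the only simple cycle without an outcome '0'. For any other simple cycle $\Gamma$, let $\tau$ be its length and $J\ge1$ its number of '0's. Let $S_j(\Gamma)$ be the VPs that strategy $j$ gains in one traversal.

**Lemma 2.** *With probability tending to one as $N\to\infty$, uniformly in $m$, every such cycle satisfies*
$$\frac1{sN}\sum_{j=1}^{sN}e^{\tau I(S_j(\Gamma)/\tau)}\le(\tau+1)^4\binom{\tau}{J}. \tag{6}$$

*Proof.* The histories on $\Gamma$ are distinct, so $S_j(\Gamma)$ is a sum of $\tau$ independent signs. Each of its $\tau+1$ values $u$ has probability at most $e^{-\tau I(u/\tau)}$. Each exponential in (6) therefore has mean at most $\tau+1$.

A cycle is determined by its periodic outcome string, so at most $\binom\tau J$ cycles have given $\tau$ and $J$. Define
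$$Y_j=\sum_\Gamma\frac{e^{\tau I(S_j(\Gamma)/\tau)}}{(\tau+1)^4\binom\tau J}.$$
The $Y_j$ are independent and identically distributed. Cycles of length $\tau$ contribute at most $(\tau+1)^{-2}$ to their mean, so $\mathbb EY_j<0.65$.

Cycles of length at most $\tau_0$ contribute a variable bounded by $2^{\tau_0+1}$, whatever $m$ is. Longer cycles contribute a variable of mean at most $1/\tau_0$. Apply Chebyshev's inequality to the average of the first part and Markov's inequality to that of the second. Letting $N\to\infty$ and then $\tau_0\to\infty$, we find that the average of the $Y_j$ is at most $1$ whp. This implies (6). ∎

Assume (6) from now on. Let $(\omega_j)$ be any probability vector with $\omega_j\le Q/(sN)$, and put $x_\Gamma=\sum_j\omega_j|S_j(\Gamma)|/\tau$. Since $I$ is even and convex, Jensen's inequality gives
$$\tau I(x_\Gamma)\le\ln\sum_j\omega_je^{\tau I(S_j(\Gamma)/\tau)}\le J\ln Q+5J\ln\frac{e\tau}{J}. \tag{7}$$
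Here we used that both $\ln(\tau+1)$ and $\ln\binom\tau J$ are at most $J\ln(e\tau/J)$.

Consider an interval of $T$ turns, of which a fraction $z$ have outcome '0'. Erase cycles from its path as they close. This leaves $\lambda T$ loops, other simple cycles of total length $RT$, and a simple path of fewer than $2^m$ steps. Define
$$X_j=\frac1T\sum_\Gamma|S_j(\Gamma)|,$$
where the sum runs over those other cycles, with multiplicity. The VP gain of strategy $j$ differs from $\lambda T a_j(*)$ by at most $TX_j+2^m$.

Write $\sum_j\omega_jX_j=Rx$, so that $0\le x\le1$. Sum (7) over the cycles, using the convexity of $I$ and the concavity of the logarithm. Since $R\le1$ and $z\ln(e/z)$ is increasing on $(0,1]$, we obtain
$$R\,I(x)\le z\ln Q+5z\ln(e/z). \tag{8}$$
This holds for all admissible weights at once, so the weights may depend on the network and the run.

### B. Proof of Theorem 2(a)

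Call an interval $[T_1,T_2)$ *admissible* if it contains no loop, or if $T_1=0$ and a loop is made at $T_2$. Removing the last loop splits $[0,T)$ into at most two admissible intervals. Every run therefore has arbitrarily long admissible intervals whose mean waste $\kappa$ is at most $\Delta$ plus an arbitrarily small error.

Fix such an interval. We omit errors that vanish as its length or $N$ tends to infinity, so that $\lambda+R=1$ and $2L/N-1=\theta$. The turns with outcome '0' give
$$\kappa\ge\theta z, \tag{9}$$
where the omitted error is a factor $1+O(1/N)$.

Call the strategy that an agent uses at $T_2$ her *leader*. A strategy belongs to at most $K+1$ pools. The distribution of leaders thus satisfies (8) with $Q=s(K+1)$. Let $x$ be its value in (8).

If the interval contains a loop, at most $L$ agents attend at $T_2$. The mean of $a(*)$ over the leaders is then at most $\theta$. In either case, Lemma 1 gives
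$$\theta-2\kappa\le\lambda\theta+Rx. \tag{10}$$

We next bound the time spent looping. Put $\beta=(1-2^{-s}-\ell)/2$. Whp, at least $(\ell+\beta)N$ agents themselves hold a strategy with $a(*)=+1$. If a loop is made at $T_2$, at least $\beta N$ of them abstain.

For each such agent, choose one of her own strategies with $a(*)=+1$. Her leader has $a(*)=-1$ and at least as many VPs. As $T_1=0$ and initial VPs contribute only $O(1/T)$, this forces $2\lambda\le X_{\rm leader}+X_{\rm own}$. Averaging over these agents gives
$$2\lambda\le R(x_1+x_2). \tag{11}$$
Here $x_1$ satisfies (8) with $Q=s(K+1)/\beta$, and $x_2$ satisfies it with $Q=s/\beta$. For an interval without loops, (11) holds with $x_1=x_2=0$.

Suppose that no $K_0$ works on the high-probability events just used. There is then a sequence of systems and long admissible intervals with $K\to\infty$, hence $N\to\infty$, and
$$\kappa\ln K\to\kappa_0\le C-\varepsilon.$$
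Pass to a subsequence on which $R,x,x_1,x_2$ converge, and use the same letters for the limits.

By (9), $z=O(1/\ln K)$, so $z\ln(e/z)\to0$. By (11), $R\ge1/2$. Inequality (8) now gives $x_2=0$, and (10) gives $x\ge\theta$.

Put $u=\max(x,x_1)\ge\theta$. From (8) and (9) we have $R\,I(u)\le\kappa_0/\theta$. From (11) we have $R\ge2/(2+u)$. Hence
$$\kappa_0\ge\frac{2\theta I(u)}{2+u}\ge\frac{2\theta I(\theta)}{2+\theta}=C,$$
because both $I(u)/u$ and $u/(2+u)$ increase with $u$. This is a contradiction. ∎

### C. Proof of Theorem 3(a)

Suppose the claim fails. We can then choose systems with $s\to\infty$ and long admissible intervals for which
$$\kappa\ln s\to\kappa_0\le\theta I(\theta)-\varepsilon.$$
For each pair $(s,m)$, we can take $N$ so large that (6) holds and the empirical law of strategy lists is within $1/s$ of uniform in total variation.

Inequalities (8)–(10) hold with $Q=s$, and $z\to0$. It suffices to show that $\lambda\to0$. Then $R\to1$, and those inequalities give $\kappa_0\ge\theta I(\theta)$, a contradiction.

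Only intervals $[0,T)$ with a loop at $T$ need consideration. Write $U(T)/T=(d_*,d)$, separating the coordinate $*$. Then $d_*\ge\lambda-z$. Also $\|d\|_2^2\le z+o(1)$, by (F2) and $\|d\|_1\le1$.

Let $M_r$ be the maximum of $a\cdot d$ over $r$ independent uniform strategies. The Efron–Stein inequality bounds $\operatorname{Var}f$ by $\sum_i\mathbb E(f-f^{(i)})_+^2$, where $f^{(i)}$ is obtained by resampling the $i$th independent variable. Fix one maximizing strategy. Only resampling one of its entries can lower $M_r$, and entry $h$ lowers it by at most $2|d_h|$, with probability at most $1/2$. Thus $\operatorname{Var}M_r\le2\|d\|_2^2$.

Take $r=\lceil s/3\rceil$. Since $M_{3r}$ is the maximum of three copies of $M_r$,
$$\mathbb EM_s-\mathbb EM_r\le\sqrt{3\operatorname{Var}M_r}\le\sqrt6\,\|d\|_2\to0.$$

With probability tending to one, a uniform list has at least $r$ strategies with $a(*)=+1$. These entries are independent of the values $a\cdot d$. The gap between the largest $a\cdot d$ in the whole list and the largest among these strategies therefore tends to zero in probability.

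For every agent abstaining at time $T$, however, this gap is at least $2d_*-o(1)$. At least a fraction $1-\ell$ of the agents abstain. Hence $\limsup d_*\le0$, and $\lambda\to0$. ∎

## VI. Optimal $\zeta_{max}=1$ states

All three examples use the path identified in Ref. [4]. The system loops at $*$, produces one '0', and makes a *passage* through the $m$ histories $h_1,\dots,h_m$ that contain a single '0'. It then returns to $*$.

Write $c=U_*$, and let $y$ be the number of completed passages. Let $k_i(a)$ count the entries $+1$ of strategy $a$ at $h_1,\dots,h_i$. After $i<m$ steps of the current passage, with $i=0$ at $*$, the VP gain of $a$ is
$$2\big[c\,\mathbf 1\{a(*)=+1\}+y\,k_m(a)+k_i(a)\big] \tag{12}$$
plus a term common to all strategies. Only entries at these $m+1$ histories matter in this section.

### A. Two strategies: proof of Theorem 1(b)

The head start is $2m+1$, so there are no ties. Call an agent *$h$-reluctant* if her first strategy has $-1$ at $h$ and $+1$ at the other $m$ histories, while her second has the opposite entries. Such agents form a fraction $2^{-32}+o(1)$. Whenever they abstain at $h$, the attending fraction is at most $3/4-2^{-32}+o(1)<\ell$.

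At each $h_i$, the $h_i$-reluctant agents abstain provided $c\ge y$. At $*$, the $*$-reluctant agents abstain exactly when $c\le my+m$. For larger $c$, everyone holding a strategy with $a(*)=+1$ attends, and the outcome is '0'.

By induction, the run repeats $m+1$ loops, one '0' and one passage. Each period has $2m+2$ turns and adds $d=(m,1,\dots,1)$ to $U$.

An agent whose strategies have different gains per period eventually keeps the better one. If the gains are equal and the entries at $*$ agree, her first strategy stays ahead, since the difference varies by at most $2m$ during a period. The remaining agents have $\xi=\pm(1,-1,\dots,-1)$ and form a fraction $2^{-31}+o(1)$. Therefore
$$\langle w\rangle\ge\frac12+\frac{\Phi(d)}{4m+4}-2^{-31}-o(1)=w^\star-2^{-31}-o(1).$$
Since $2^{-31}<10^{-9}$, the claim follows. ∎

### B. Star networks: proof of Theorem 2(b)

*Selecting the hubs.* Fix $0<\eta<\min(\theta/8,1-\theta)$. Let $m$ be the largest integer for which
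$$Me^{\eta m}\le K,\qquad\text{where } M=e^{mI(\theta+\eta)}.$$
Put $\delta=m^{-2}$, $p=\ell-5\delta$ and $g=p-1/2$. Below, $b>0$ denotes constants independent of $m$.

Let $\nu$ be the following mixture of laws for a strategy. Within each type, the entries at $h_1,\dots,h_m$ are independent.

| Type | Probability | Entry at $*$ | Probability of $+1$ at each $h_i$ |
|---|---|---|---|
| A | $\ell-\delta$ | $+1$ | $p$ |
| B | $1-\ell-3\delta$ | $-1$ | $p$ |
| C | $4\delta$ | $-1$ | $p-2\eta$ |

We use rejection sampling. An agent whose first strategy is $a$ becomes a *hub* with probability $\min\{1,2^{m+1}\nu(a)/M\}$. She then receives a type drawn from its conditional law under $\nu$.

The likelihood of $a$ under a product law is largest when the parameter equals $k_m(a)/m$. This gives
$$2^{m+1}\nu(a)\le2e^{mI(2k_m(a)/m-1)}.$$
Outside a set of $\nu$-probability $O(e^{-bm})$, we have $|2k_m(a)/m-1|\le\theta+\eta/2$. For large $m$, the right side is then at most $M$.

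An agent is therefore a hub with probability $(1-O(e^{-bm}))/M$. Given that she is one, her first strategy has law within $O(e^{-bm})$ of $\nu$ in total variation. Whp the number $H$ of hubs lies between $N/(2M)$ and $2N/M$, so $H\ge e^{\eta m}/2$.

Distribute the other agents, called *followers*, as evenly as possible among the hubs, in order of their indices. Each hub has degree at most $2M\le K$. A follower takes the type of her hub. We call the hub's first strategy her *guide*.

*Concentration.* Condition on the set of hubs. The stars are independent, and each contains at most a fraction $2/H$ of the population. A follower's pool has law within $O(e^{-bm})$ of an ideal law, in which the guide has law $\nu$ and the other $2s-1$ strategies are independent and uniform.

Consider any property determined by a follower's pool, type and private coin tosses. By Hoeffding's inequality, the fraction of the population having it differs from its mean by more than $\delta/10$ with probability at most $2e^{-\delta^2H/200}$. We use only $O(m)$ such properties. Whp each corresponding fraction is within $\delta/5$ of its ideal probability.

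Call a follower *regular* if every strategy in her pool satisfies
$$|k_i(a)-\pi i|\le\eta m/10\qquad(1\le i\le m),$$
where $\pi$ is the last entry in the table for her guide and $1/2$ for the other strategies. Irregularity has exponentially small ideal probability. Hubs and irregular followers thus form a fraction at most $\delta/4$.

*The first passage.* In the first turn, a follower attends with ideal probability at most $\ell-\delta$, so the outcome is '1'. In the second, everyone with access to a strategy having $a(*)=+1$ attends, so the outcome is '0'. Now $c=0$.

Suppose the passage has reached $h_i$. A follower's choice depends only on her earlier entries and her coin tosses. Given her type, the entries at $h_i$ are independent of these, and each is $+1$ with probability at most $p$. The attending fraction is below $\ell-\delta/2$, and the passage continues. It ends with $c=0$ and $y=1$.

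*Later passages.* Suppose that
$$y\ge1,\qquad 0\le c\le(g-\eta)my+1. \tag{13}$$
For a regular follower of type A or B, the bracket in (12) for her guide exceeds that for any other strategy by at least
$$ym(g-\eta/5)-\eta m/5-c\ \ge\ 3\eta my/5-1>0.$$
She therefore uses her guide. The attending fraction at every $h_i$ lies between $\ell-10\delta$ and $\ell-\delta/2$, so every passage is completed. At $*$, it lies between $\ell-2\delta$ and $\ell+4\delta$.

The regular followers of type C decide when the looping ends.

* If $c\le(g-3\eta)my$, their guide leads at $*$, by a bracket difference of at least $ym(g-11\eta/5)-c>0$. The attending fraction is at most $\ell-\delta/2$, and a loop is made.
* If $c\ge(g-\eta)my$, any of their own strategies with $a(*)=+1$ has bracket at least $ym(p-11\eta/10)$. Every abstaining strategy in the pool has bracket at most $ym(p-19\eta/10)$. Type C followers whose own first strategy has $a(*)=+1$ have ideal probability $2\delta$. Together with type A, they raise the attending fraction above $\ell+\delta/2$, and the outcome is '0'.

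These two statements preserve (13), whatever the later tie-breaking. They also show that every later passage begins with $c>(g-3\eta)my-1$.

By (F1), the elapsed time at the start of a passage is $c+(m+2)y+O(1)$. The long-run frequency of '0' is thus at most $1/[(1+g-3\eta)m]$. A turn with outcome '1' wastes at most $10\delta$, and one with outcome '0' wastes at most $\theta+4\delta$. Hence
$$\Delta\le10\delta+\frac{\theta}{(1+g-3\eta)m}=\frac{1+o(1)}{\ln K}\cdot\frac{\theta\,[I(\theta+\eta)+\eta]}{1+\theta/2-3\eta}.$$
The last factor tends to $C$ as $\eta\to0$. ∎

### C. Many strategies: proof of Theorem 3(b)

Take $m$ large. The *count* of a strategy is its number of entries $+1$ at the $m+1$ histories of the cycle. Let $p(s)$ be the expected largest count among $s$ strategies, divided by $m+1$.

Two extra strategies raise the maximum with probability at most $2/(s+2)$. Choose the largest even $s$ with $p(s)<\ell$, and write $p=p(s)$. Then $0<\ell-p\le2/s$. The binomial large-deviation estimate [13] gives $\ln s=(I(\theta)+o(1))m$.

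An agent's *favourite* is the first strategy in her list with maximal count. By symmetry, it attends at each of the $m+1$ histories with probability $p$.

Call an agent *movable* if the two halves of her list have the same maximal count, and their first maximizers have entries $-1$ and $+1$ at $*$, respectively. The former is her favourite. Call the latter her *alternative*.

The two maxima are independent and identically distributed on $m+2$ values, so they agree with probability at least $1/(m+2)$. The values $0$ and $m+1$ have exponentially small probability, because $I(\theta)<\ln2$. Given any other common value, the required entries at $*$ occur with probability at least $m/(m+1)^2$. An agent is therefore movable with probability of order at least $m^{-2}$, which is much larger than $2/s$.

Now let $N\to\infty$. Assign each agent her favourite. Then transfer uniformly chosen movable agents to their alternatives until exactly $L$ assigned strategies attend at $*$. This needs at most $(2/s+o(1))N$ transfers.

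Each transfer lowers $k_m$ by one, and the construction is symmetric in $h_1,\dots,h_m$. By the law of large numbers, the attending fraction at each $h_i$ lies between $p-2/s-o(1)$ and $p+o(1)$.

Select one untransferred movable agent as a *trigger*. Give every assigned strategy $2m+10$ initial VPs, give the trigger's alternative $2m+7$, and give all other strategies zero. Start at $*$.

We claim that the run repeats two loops, one '0' and one passage. Such a period adds one to each of the $m+1$ coordinates of $U$, so strategies of maximal count gain most. Within a period, a VP difference changes by at most $2(m+3)$. Hence everyone except the trigger keeps her assigned strategy, and the trigger uses her favourite or her alternative.

In the three turns at $*$, her alternative leads her favourite by $-3$, $-1$ and $+1$. The attendances are $L$, $L$ and $L+1$, giving outcomes '1', '1' and '0'. At each $h_i$ the attendance is below $L$, whatever she does. At the end of the period her VP difference is again $-3$. This proves the claim.

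The waste per period is at most $\theta+4m/s+o(1)$. Thus
$$\Delta\le\frac{\theta+4m/s+o(1)}{m+3},$$
which is below $(\theta I(\theta)+\varepsilon)/\ln s$ when first $m$ and then $N$ are large. ∎

## VII. Discussion

The $\zeta_{max}=1$ states of Ref. [4] are extremal, in the senses made precise above. The state with $m+1$ loops gives the highest mean success rate below freezing for two strategies per agent. The state with two loops gives the best constant for many strategies. The optimal networks use an intermediate number, about $\theta m/2$ loops per passage.

Networks improve the constant because they can give the best strategies that abstain at $*$ to a chosen part of the population. These agents then keep abstaining through many loops, during which almost nothing is wasted. The cost is inequality. As $K\to\infty$ and $\eta\to0$, regular followers of types A and B have success rates $(4\ell-1)/(2\ell+1)$ and $2\ell/(2\ell+1)$.

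The freezing point is also the boundary for these bounds. If $\ell>1-2^{-s}$, one can pair agents who have no strategy with $a(*)=+1$ with distinct agents who have one, until exactly $L$ agents have access to such a strategy. From the standard start, whp this gives $\Delta=0$ with degree one. Below the freezing point, Theorem 2 shows that the waste is at least of order $1/\ln N$ for every static network.

Several limitations remain. Theorems 1(b) and 3(b) use prepared initial VPs, and we have not determined the corresponding optima from zero VPs. The network in Theorem 2(b) depends on the strategies. Networks drawn independently of the strategies obey the same lower bound, but we do not know their best constant. Finally, the results are asymptotic and the corrections in (8) decay slowly, so the constants are not numerical predictions for populations of a thousand agents.
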